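\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\VC}{\mathrm{VC}}

\title{Mind the Bonus:\\ A Short Proof for Smart and Smarter Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a simpler proof of the result of Goren and Spiegelman
that a miner can profit from switching off in every other difficulty epoch. We
work in their deterministic model, with all other miners at full power. A miner
with a share $x<1$ of the total power, who withholds a share $0<d\le x$ of the
total in alternate epochs, beats honest mining exactly when $x(1-d)>y$, and
every other miner gains. Here $y$ is the fraction of her honest revenue that is
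left after variable costs. When honest mining breaks even, it is the fraction
of her costs that is fixed.

The proof splits the reward of an epoch into a constant wage per hash and a
leftover bonus. The two sides of the inequality are then the bonus she collects
and the net wages she gives up. One count covers smart and smarter mining,
every miner, and every level of honest profit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Proof of work currencies such as Bitcoin~\cite{Nakamoto} pay a fixed reward per
epoch, and set the amount of work in an epoch by the mining power observed in
the previous one. Since work costs electricity, a miner may want to slow down
now in order to make the next reward cheaper.

Goren and Spiegelman~\cite{GS} showed that this can pay. In \emph{smart mining},
a miner alternates between idle epochs and epochs at full power. In
\emph{smarter mining}, she may idle just a part of her machines. Suppose that
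she owns a share $x$ of the power, that a fraction $y$ of her costs is fixed,
that honest mining breaks even, and that the others keep mining. Their main
result, in a deterministic model, is that smart mining beats honest mining
exactly when $x(1-x)>y$. They also find the exact utility of both strategies,
and observe that the other miners benefit. Their proof is elementary. It
computes the duration, revenue and cost of both kinds of epochs, forms the time
average, substitutes the break-even equation, and rearranges the resulting
inequality. A second calculation handles smarter mining.

We replace these calculations by a count. Imagine that the coin pays the same
\emph{wage} for each hash in all epochs, and hands out whatever is left of the
reward as a \emph{bonus}. A miner's position relative to honest mining then
depends on two things only: the bonus she receives and the hashes she skips.
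Measure money in wages, and let $\tau$ be the target length of an epoch. A unit
of power that is idle through an epoch of length $t$ skips $t$ hashes, each
worth $y$ after electricity. It also takes $\tau$ hashes off the next epoch,
which leaves a bonus of $\tau$, and its owner collects a share $x$ of that. So
she gains exactly when
\[
  x\tau>yt .
\]
For smart mining $t=\tau/(1-x)$, and this is the condition of~\cite{GS}. The
argument evaluates neither the length of the cheap epoch nor its revenue per
hash. Fixed costs cancel before the count begins, so no break-even assumption
is needed. The exact utilities follow on dividing by the length of a cycle
(Theorem~\ref{thm:main}). As a supplement, the same accounting shows that when
$x\le y$ and the others mine at full power, no choice of per-epoch power levels
beats honest mining (Proposition~\ref{prop:converse}).

Difficulty adjustment is also behind the gains from selfish
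mining~\cite{ES,GP} and coin hopping~\cite{MCJ}. The closest short argument we
know is that of Grunspan and P\'erez-Marco~\cite[Proposition~5.1]{GP}, for a
miner who moves to a second coin instead of idling. They compute the two
durations and the two revenue rates, and can ignore costs because their miner
never stops. Putting the costs back leads again to the calculation
of~\cite{GS}. We borrow from~\cite{GP} the practice of measuring a strategy
against honest mining over the same length of time. Doger and
Ulukus~\cite{DU} use it to show that loyal miners gain as much per unit of power
as the hopper does. The intuition that all machines share the gain while only
the idle ones bear the loss is already in~\cite[Section~4.2]{GS}. What we add
is the split into wage and bonus, which makes that intuition the entire proof.

Meamari and Shen~\cite{MS} work out a numerical instance of partial shutdown.
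Fiat, Karlin, Koutsoupias and Papadimitriou~\cite{FKKP} study equilibria in
which all miners vary their power. The boundary $x=y$ is the usual first-order
condition of a static mining contest, as in Arnosti and Weinberg~\cite{AW}, and
we claim no priority for it.

Section~\ref{sec:pow} recalls the mechanism and Section~\ref{sec:model} fixes
the model. The proof is in Section~\ref{sec:rational}.
Section~\ref{sec:response} treats best responses and security, and
Section~\ref{sec:discussion} closes with two variants.

\section{Proof of Work Overview}
\label{sec:pow}

Miners evaluate a hash function repeatedly. Each evaluation produces a block
with a small probability, which is set by the \emph{difficulty}, and each block
earns a fixed reward. An epoch is a fixed number of blocks, 2016 in Bitcoin. At
its end the difficulty is multiplied by the ratio of the target duration to the
observed one. Thus the reward of an epoch is constant, the expected work in it
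varies, and a miner's expected part of the reward is her part of the work. The
model of~\cite{GS} replaces these expectations by exact quantities. All our
claims concern that model.

\section{Model and Definitions}
\label{sec:model}

There are $n\ge2$ miners. Miner $p_j$ can perform $m_j>0$ hashes per time unit.
Put $M=\sum_j m_j$ and $x_j=m_j/M$, so $0<x_j<1$. She pays $\FC_j$ per time
unit and $\VC_j$ per hash, and in each epoch she mines at a constant rate of
her choice in $[0,m_j]$. \emph{Honest mining} always chooses $m_j$.

Epoch $k$ consists of $H_k$ hashes. If the total active power is $M_k>0$, it
lasts $t_k=H_k/M_k$ time units. With a target duration $\tau$, the difficulty
rule is
\begin{equation}\label{eq:rule}
  H_1=M\tau,\qquad H_{k+1}=\frac{H_k}{t_k}\,\tau=M_k\tau .
\end{equation}
Every epoch pays a reward $w>0$, divided equally among its hashes. The
\emph{utility} $u_j$ is the limit, as $K\to\infty$, of the profit of $p_j$ in
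the first $K$ epochs divided by their total duration.\footnote{If the limit
does not exist, take the upper limit. This matters only in
Proposition~\ref{prop:converse}.}

We choose the unit of money so that $w=M\tau$. When everyone is honest, a hash
then pays $1$. The \emph{margin} of $p_j$ per hash and her \emph{honest
utility} are
\[
  y_j=1-\VC_j,\qquad \epsilon_j=y_jm_j-\FC_j .
\]
We make no assumption on $\epsilon_j$. In the break-even case $\epsilon_j=0$
of~\cite{GS} we have $m_j=\VC_jm_j+\FC_j$, so
$y_j=\FC_j/(\VC_jm_j+\FC_j)$ is the parameter $y$ of that paper.

\section{Rational Mining}
\label{sec:rational}

\subsection{Wage and Bonus}

A miner who performs $h$ of the $H_k$ hashes of epoch $k$ receives
\[
  \frac{h}{H_k}\,w\;=\;h+\frac{h}{H_k}\,(M\tau-H_k).
\]
This is a wage of $1$ per hash, plus her share $h/H_k$ of the \emph{bonus}
$M\tau-H_k$. Define the \emph{gain} of $p_j$ in the epoch as her profit minus
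$\epsilon_jt_k$, which is what she would make in the same time if everyone were
honest. The fixed costs are the same in both cases. Each of the $m_jt_k-h$
hashes that she skips loses a wage of $1$ and saves $\VC_j$. Hence
\begin{equation}\label{eq:ledger}
  \text{gain of }p_j\;=\;(\text{bonus she receives})
  \;-\;y_j\cdot(\text{hashes she skips}).
\end{equation}

\subsection{Smart and Smarter Mining}

Fix a miner $p_i$ and an amount of power $\Delta=dM$ with $0<d\le x_i$. In
smarter mining, $p_i$ uses power $m_i-\Delta$ in odd epochs and $m_i$ in even
epochs. Smart mining is the case $d=x_i$. All other miners are
honest.\footnote{Starting after finitely many honest epochs changes nothing.
Such epochs keep $H_k=M\tau$ and do not affect the limit.}
By~\eqref{eq:rule}, odd epochs have $M\tau$ hashes and even epochs have
$M\tau-\Delta\tau$.

\paragraph{Odd epochs.} There is no bonus. The epoch lasts $\tau/(1-d)$, so
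$p_i$ skips $\Delta\tau/(1-d)$ hashes. Nobody else skips any.

\paragraph{Even epochs.} The bonus is $\Delta\tau$. Nobody skips a hash, so
each $p_j$ receives a share $x_j$ of it.

\medskip
By~\eqref{eq:ledger}, in each pair of epochs $p_i$ gains
$\Delta\tau\bigl(x_i-y_i/(1-d)\bigr)$, and every other miner $p_j$ gains
$\Delta\tau x_j$. All pairs are alike, so a miner's utility exceeds her honest
utility by her gain per pair divided by the length of a pair. That length is
$\tau/(1-d)+(1-d)\tau$. We have proved the following.

\begin{theorem}[Goren and Spiegelman~\cite{GS}, with arbitrary honest profit]
\label{thm:main}
In the model of Section~\ref{sec:model}, let $p_i$ withhold power $\Delta=dM$,
where $0<d\le x_i$, in alternate epochs, and let all other miners be honest.
Put $L=(1-d)+\frac1{1-d}$. Then
\[
  u_i-\epsilon_i=\frac{\Delta}{L}\Bigl(x_i-\frac{y_i}{1-d}\Bigr),
  \qquad
  u_j-\epsilon_j=\frac{\Delta}{L}\,x_j>0\quad(j\ne i).
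\]
In particular, smarter mining is strictly better for $p_i$ than honest mining
if and only if $x_i(1-d)>y_i$, and smart mining is strictly better if and only
if $x_i(1-x_i)>y_i$.
\end{theorem}

\paragraph{Comparison and examples.} What~\cite{GS} calls strict domination is
this comparison, with the other miners honest. To recognize their utility
formula, take $\epsilon_i=0$. Then $\Delta x_i=dm_i=d(\VC_im_i+\FC_i)$ and
$y_i=\FC_i/m_i$, so the theorem reads
\[
  u_i=\frac{\frac{\Delta}{M}(\VC_im_i+\FC_i)
        -\frac{\Delta}{m_i}\cdot\frac{M}{M-\Delta}\,\FC_i}
       {\frac{M-\Delta}{M}+\frac{M}{M-\Delta}} .
\]
This identity does not depend on the unit of money, and it is the final formula
of~\cite[Section~4.2]{GS}. Their example of a profitable smart miner is
$x_i=0.12$ and $y_i=0.1$, where $x_i(1-x_i)=0.1056$.

For an example with positive honest profit, take five equal miners with no
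fixed costs and margin $0.08$, and let $d=0.1$. By the theorem, the attacker's
utility rises by about $35\%$ and that of each other miner by about $62\%$.
These are the figures reported in~\cite{MS}.

\section{Best Response and Coin Security}
\label{sec:response}

Theorem~\ref{thm:main} concerns alternating schedules, but~\eqref{eq:ledger}
holds for all schedules. We use it to determine when a miner has any profitable
deviation, given that the others are honest.

\paragraph{Best response.} If $x_i>y_i$, Theorem~\ref{thm:main} with a small
$d$ gives a profitable deviation. Suppose that $x_i\le y_i$, and let $p_i$
follow any schedule. Then $0<M_k\le M$, so $H_k\le M\tau$ and no bonus is
negative. Let $T$ be the total duration of the first $K$ epochs. The total
bonus in these epochs, and the number of hashes that $p_i$ skips in them, are
\[
  B=MK\tau-\sum_{k=1}^K H_k
  \qquad\text{and}\qquad
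  S=MT-\sum_{k=1}^K H_k .
\]
The $K$ numbers $t_k/\tau=H_k/H_{k+1}$ have product $H_1/H_{K+1}\ge1$. By the
inequality of arithmetic and geometric means, $T\ge K\tau$, and so $S\ge B\ge0$.
Since the others mine at full power, $p_i$ receives a share of at most $x_i$ of
each bonus. By~\eqref{eq:ledger}, her total gain is at most
\[
  x_iB-y_iS\le(x_i-y_i)S\le0 .
\]
This holds for every $K$, so $u_i\le\epsilon_i$. We have shown:

\begin{proposition}\label{prop:converse}
In the model of Section~\ref{sec:model}, suppose that all miners other than
$p_i$ are honest. Honest mining maximizes $u_i$ over all sequences of per-epoch
power levels in $[0,m_i]$ if and only if $x_i\le y_i$.
\end{proposition}

\paragraph{Coin security.} The two quantitative effects noted in~\cite{GS} can
be read off directly. First, under the strategy of Theorem~\ref{thm:main} only
$(1-d)M$ power is active in odd epochs, so any part of it larger than
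$(1-d)M/2$ is a majority. For example, smart mining pays when $x_i=0.2$ and
$y_i<0.16$, and it lowers the majority threshold to $40\%$ of $M$. Second,
suppose that newcomers with total power $E>0$ mine in even epochs only.
By~\eqref{eq:rule}, each later odd epoch has $(M+E)\tau$ hashes, and the pay per
hash in it drops to $M/(M+E)$. The newcomers therefore add no power to the weak
epochs, and make mining in them less rewarding. Goren and Spiegelman also
discuss informally how other miners would change their strategies once an
attack is under way. We make no claim about that wider game.

\section{Discussion}
\label{sec:discussion}

The count has two entries, and each of the two variants mentioned in~\cite{GS}
changes just one of them.

A cap on the adjustment changes the bonus. Suppose that $H_{k+1}$ is clipped to
$[H_k/\kappa,\kappa H_k]$ for some $\kappa>1$. After an odd epoch of $M\tau$
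hashes, the even epoch has $M\tau\max\{1-d,1/\kappa\}$ hashes, and the cap
allows the return to $M\tau$. The bonus is thus $M\tau\min\{d,1-1/\kappa\}$,
and the number of skipped hashes is as before. With Bitcoin's $\kappa=4$,
Theorem~\ref{thm:main} is unchanged for $d\le3/4$.

A second coin changes the price of a skipped hash. If each withheld hash earns
a constant margin $y'$ elsewhere, with no switching cost, then $y_i$ is
replaced by $y_i-y'$ in~\eqref{eq:ledger}. When the two coins pay equally,
only the bonus remains, and a miner of any size gains. For $d=x_i$ this is the
alternate network mining of~\cite{GP}.

\begin{thebibliography}{9}

\bibitem{AW}
Nick Arnosti and S.~Matthew Weinberg.
\newblock Bitcoin: A natural oligopoly.
\newblock arXiv:1811.08572, 2018.

\bibitem{DU}
Mustafa Doger and Sennur Ulukus.
\newblock Incentive attacks in BTC: Short-term revenue changes and long-term
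efficiencies.
\newblock arXiv:2511.11538, 2025.

\bibitem{ES}
Ittay Eyal and Emin G\"un Sirer.
\newblock Majority is not enough: Bitcoin mining is vulnerable.
\newblock In \emph{Financial Cryptography and Data Security}, pages 436--454.
Springer, 2014.

\bibitem{FKKP}
Amos Fiat, Anna Karlin, Elias Koutsoupias, and Christos Papadimitriou.
\newblock Energy equilibria in proof-of-work mining.
\newblock In \emph{ACM Conference on Economics and Computation}, 2019.
doi:10.1145/3328526.3329630.

\bibitem{GS}
Guy Goren and Alexander Spiegelman.
\newblock Mind the mining.
\newblock arXiv:1902.03899, 2019.

\bibitem{GP}
Cyril Grunspan and Ricardo P\'erez-Marco.
\newblock Profit lag and alternate network mining.
\newblock arXiv:2010.02671, 2020.

\bibitem{MS}
Ehsan Meamari and Chien-Chung Shen.
\newblock Profit from two Bitcoin mining tactics: Towing and shutdown.
\newblock arXiv:2002.07068, 2020.

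\bibitem{MCJ}
Dmitry Meshkov, Alexander Chepurnoy, and Marc Jansen.
\newblock Short paper: Revisiting difficulty control for blockchain systems.
\newblock In \emph{Data Privacy Management, Cryptocurrencies and Blockchain
Technology}. Springer, 2017.

\bibitem{Nakamoto}
Satoshi Nakamoto.
\newblock Bitcoin: A peer-to-peer electronic cash system, 2008.

\end{thebibliography}

\end{document}
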